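# A Tight (1/2 − ε)-Approximation for Fair Max-Min Diversification with Submodular Utility and a Fixed Number of Groups

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and problem definition

Suppose that a teaching collection is to be assembled from the case reports of a few hospitals. The reports should cover many conditions, no two should be near-duplicates, and each hospital should supply an agreed number. Moumoulidou [17] models these requirements by a monotone submodular *utility*, the Max-Min *diversity*, and *fairness* quotas. Her algorithm optimizes utility and diversity in separate rounds and keeps the better set, which gives the ratio $\frac{1}{2(3m-1)}$ for $m$ groups. We show that for every fixed $m$, one set can approximate both terms while meeting the quotas exactly.

**Problem Definition:** The input is a set $\mathcal X$ of $n$ points divided into disjoint groups $\mathcal X_1,\dots,\mathcal X_m$, a metric $d$, a monotone nonnegative submodular function $f$ given by a value oracle, a parameter $\lambda\ge0$, and quotas $k_i\le|\mathcal X_i|$ with $k=\sum_i k_i\ge 2$. A set $S$ is *fair* if $|S\cap\mathcal X_i|=k_i$ for all $i\in[m]$. The problem is

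$$\underset{S\text{ fair}}{\text{maximize}}\quad f(S)+\lambda\,div(S),\qquad\text{where } div(S)=\min_{u,v\in S,\ u\ne v}d(u,v).\tag{1}$$

**Results:** For fixed $m$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm that outputs a list of fair sets (Theorem 2). With high probability, for every fair set $O$ the list contains a set $S$ with

$$f(S)\ge\left(\tfrac12-\varepsilon\right)f(O)\qquad\text{and}\qquad div(S)\ge\tfrac12\,div(O).$$

This is a $(\frac12-\varepsilon)$-approximation for problem 1, for all $\lambda$ at once. For modular $f$, the utility factor improves to $1-\varepsilon$ and the ratio for problem 1 is exactly $\frac12$. Any constant ratio above $\frac12$ is NP-hard, already for $m=1$ and $f=0$ [19].

The exponent of the running time depends on $m$ and $\varepsilon$. Some restriction on $m$ is necessary: when $m$ is part of the input, we prove that any constant ratio above $\frac13$ is NP-hard (Theorem 3).

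## 2 Background and related work

**Diversity as independence in a graph:** For $D\ge0$, let $G_D$ be the graph on $\mathcal X$ that joins distinct points at distance less than $D/2$. Its independent sets are the sets of diversity at least $D/2$. We write $N[v]$ for a vertex together with its neighbors, and $N[S]=\bigcup_{v\in S}N[v]$. For a vector $x$, we write $x(A)=\sum_{v\in A}x_v$.

**Definition 1. (Packing)** *A vertex set $Q$ is a packing if $|N[v]\cap Q|\le1$ for every vertex $v$.*

By the triangle inequality, every set of diversity at least $D$ is a packing of $G_D$. A packing is independent, and its restriction to an induced subgraph is a packing there.

**Definition 2. (Curvature [5])** *Let $f(v\mid A)=f(A\cup\{v\})-f(A)$. The function $f$ has curvature at most $c\in[0,1]$ if $f(v\mid A)\ge(1-c)f(v\mid\emptyset)$ whenever $v\notin A$.*

We may take $c=1$ for every monotone $f$, and $c=0$ for modular $f$.

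**Diversity Maximization:** For $f=0$, Moumoulidou et al. [18] obtained the ratio $\frac1{3m-1}$, and Addanki et al. [1] improved it to $\frac1{m+1}$. The latter paper also introduced a linear relaxation, the *ball LP*, and a random-order rounding that achieves $\frac12$ with fairness in expectation. We use both.

Three recent papers obtain ratios independent of $m$ with exact quotas. Mahabadi et al. [15] achieve $\frac16$ in time $2^{O(m2^m)}\mathrm{poly}(n)$. Mestre et al. [16] achieve $\frac14$ in time $2^{O(k)}\mathrm{poly}(n)$, and show that no exactly fair rounding of the ball LP does better. Ansari et al. [2] achieve $\frac14$ for fixed $m$ and $\frac12$ for $m=2$. These guarantees concern diversity alone.

**Submodular Maximization:** The fair sets are the bases of a partition matroid, so the case $\lambda=0$ has a $(1-\frac1e)$-approximation [3]. Without groups, Dasgupta et al. [6] gave the ratio $\frac14$ for the combined objective. Fahrbach et al. [8] gave essentially $\frac12$ under the constraint $|S|\le k$.

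With groups, the strongest published bounds we know of come from inserting the results above into the two-round method of [6, 17]. Ratios $\alpha$ for utility and $\beta$ for diversity give $\mathrm{OPT}\le(1/\alpha+1/\beta)\,\mathrm{ALG}$. Even with the optimal values $\alpha=1-\frac1e$ and $\beta=\frac12$, this guarantee is below $0.28$.

| Method | $m=2$ | fixed $m\ge3$ |
|---|---|---|
| Two rounds [17] | $0.1$ | $\frac1{2(3m-1)}$ |
| Two rounds using [2, 3] | $\approx0.279$ | $\approx0.179$ |
| **Theorem 2** | $\frac12-\varepsilon$ | $\frac12-\varepsilon$ |

Exact quotas are also known to make submodular maximization harder in other settings. Chekuri et al. [4] prove super-constant hardness over bipartite perfect matchings, under assumptions that include the projection games conjecture. Their connection between matchings and directed walks motivates Section 4.

## 3 Approach

We guess the diversity $D$ of a target set $O$ and work in $G_D$. The algorithm has three stages.

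1. **Sampling** draws an independent set of high utility from the ball LP.
2. **Thinning** deletes a small random fraction of that set. With inverse-polynomial probability, the remaining points supply each group with at least as many points as they block in that group of $O$.
3. **Completion** fills the quotas while keeping all those points. The unblocked part of $O$ guarantees that this succeeds.

The last stage relies on the integral set $O$, so the barrier of [16] does not apply. We describe it first.

### 3.1 Completing a partial solution

Let $G$ be a graph on $V=V_1\sqcup\dots\sqcup V_m$ with $|V|\le n$, and write $V_I=\bigcup_{i\in I}V_i$. Algorithm 1 is a backtracking form of Haxell's alternating-tree argument [12], with one level per group. Its counting step extends the one used for two groups in [2].

**Algorithm 1** Completion

```
procedure COMPLETE(G, ℓ)
  S ← ∅
  while |S ∩ V_i| < ℓ_i for some i do
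    S ← EXTEND(S, {i}, V); if this call fails, then fail
  return S

procedure EXTEND(S, I, W)
  for each v ∈ W ∩ V_I with N[v] ∩ S ∩ V_I = ∅ do
    S' ← S
    while there is u ∈ S' ∩ N[v] do
      j ← the group of u
      S'' ← EXTEND(S', I ∪ {j}, W \ N[v])
      if this call fails then move on to the next v
      if |S'' ∩ V_I| > |S ∩ V_I| then return S''
      S' ← S'' \ {u}
    return S' ∪ {v}
  fail
```

**Theorem 1.** COMPLETE *runs in time $n^{O(m)}$. It either fails or returns an independent set with exactly $\ell_i$ vertices in each $V_i$. It does not fail if $G$ has a packing $Q$ with $|Q\cap V_i|\ge\ell_i$ for all $i$.*

*Proof.* We first show, by induction on $m-|I|$, that if $S$ is independent and EXTEND$(S,I,W)$ returns $S^+$, then $S^+$ is independent and

- (a) its group counts are those of $S$, except that one group in $I$ gains one vertex;
- (b) $S\cap V_I\subseteq S^+$ and $S^+\setminus S\subseteq W$.

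The inner loop maintains the following invariant: $S'$ is independent, it has the same counts as $S$, it agrees with $S$ on $V_I$, and $S'\setminus S\subseteq W\setminus N[v]$. Hence every $u$ considered has group $j\notin I$. In particular, there is no recursive call when $I=[m]$.

By induction, $S''$ contains $u$ and $S\cap V_I$, and it adds no vertex of $N[v]$. If the group that gained lies in $I$, then $S''$ satisfies (a) and (b). Otherwise group $j$ gained, so deleting $u$ restores the invariant and decreases $|S'\cap N[v]|$. When the loop ends, $S'\cup\{v\}$ is independent and satisfies (a) and (b).

Each call thus makes at most $n^2$ recursive calls, and the depth is at most $m$. This proves the first two assertions.

Now let $Q$ be a packing. We show by the same induction that EXTEND does not fail if

- (c) $|S\cap V_i|\le|Q\cap V_i|$ for all $i\in[m]$, strictly for some $i\in I$; and
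- (d) $Q\setminus W\subseteq N[S\cap V_I]$.

Each vertex of $S\cap V_I$ has at most one vertex of $Q$ in its closed neighborhood. By (c), some $v\in Q\cap V_I$ therefore lies outside $N[S\cap V_I]$, and by (d) it lies in $W$. The procedure tries this $v$ unless it has already returned.

Consider a recursive call made for this $v$. It satisfies (c) because the counts are unchanged. Since $Q\cap N[v]=\{v\}$, the only vertex of $Q$ newly excluded from $W$ is $v$, and $v$ is adjacent to $u\in S'\cap V_j$. Thus the call also satisfies (d). No such call fails, so the procedure returns.

Every call made by COMPLETE satisfies (c) and (d). □

Theorem 1 gives no control over $f$. The remaining task is to find a valuable partial solution to which it applies.

### 3.2 The algorithm

Given $\varepsilon\in(0,1)$, set

$$\delta=\frac1{\lceil 8/\varepsilon\rceil},\quad q=(m+1)^2,\quad H=\frac{2q}{\delta^2},\quad r=\frac{7q^2H}{\delta},\quad \rho=(n+1)^{-q}e^{-18q^3H^2/\delta}.$$

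As in partial enumeration for knapsack constraints [20], we guess a set $R$ of $r$ valuable points of the target. Given $D$ and $R$, define

$$g(A)=f(R\cup A)-f(R),\qquad \mu=f(R)/r,\qquad \ell_i=k_i-|R\cap\mathcal X_i|,$$

$$V=\{v\in\mathcal X\setminus N[R]: g(\{v\})\le\mu\},\qquad V_i=V\cap\mathcal X_i,\qquad G=G_D[V].$$

From here on, neighborhoods are taken in $G$. The ball LP is the polytope

$$P=\{x\in\mathbb R_{\ge0}^V:\ x(N[v])\le1\ \ \forall v\in V,\quad x(V_i)=\ell_i\ \ \forall i\in[m]\}.$$

To *round* $x\in P$, we use the random order of [1], padded so that the marginals are exact. For each $v\in V$, create a ticket $v$ of weight $x_v$ and a blank ticket $\bar v$ of weight $1-x(N[v])$. The set $B_v=N[v]\cup\{\bar v\}$ then has weight 1. Draw all tickets of positive weight without replacement, each time with probability proportional to weight. Define

$$T=\{v\in V:\ \text{ticket } v \text{ is the first one drawn from } B_v\},$$

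$$T_v=\{u\in T:\ \text{ticket } u \text{ is drawn before every ticket of } B_v\}.$$

We choose $x$ by online gradient ascent with lazy projection [21], as shown in Algorithm 2. Each projection is a convex quadratic program of polynomial bit size, so it can be solved exactly in polynomial time [14].

**Algorithm 2** Sampling, thinning and completion

```
procedure SAMPLE(θ)
  z ← 0
  for s = 1, …, n² do
    x^s ← the point of P nearest to z in Euclidean distance
    round x^s, obtaining T^s and the sets T^s_v
    for v ∈ V do
      a^s_v ← g(v | T^s_v) if g(T^s_v) < θ, and 0 otherwise
    z ← z + a^s/(nμ)
  return (x^s, T^s) for a uniformly random s

procedure MAIN
  if k ≤ r then list all fair sets and stop
  for each pairwise distance D do
    list COMPLETE(G_D, (k_1, …, k_m)), unless it fails
    for each independent set R of G_D with
        |R| = r, f(R) > 0, all ℓ_i ≥ 0, and P ≠ ∅ do
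      for each θ ∈ {0, μ, 2μ, …, nμ}, repeat ⌈4n/(δρ)⌉ times
        (x, T) ← SAMPLE(θ)
        U ← T with each point deleted independently with probability δ
        C ← COMPLETE(G − N[U], (ℓ_i − |U ∩ V_i|)_i)
        list R ∪ U ∪ C
```

A trial is discarded if some $\ell_i-|U\cap V_i|$ is negative or if COMPLETE fails.

**Theorem 2.** *Let $f$ be monotone, nonnegative and submodular, with curvature at most $c$. Algorithm 2 runs in time $2^{O(m^{10}/\varepsilon^5)}n^{O(m^6/\varepsilon^3)}$, up to a polynomial factor in the bit length of the distances and oracle values, and it lists only fair sets. With probability at least $1-2^{-n}$, for every fair set $O$ it lists a set $S$ with*

$$f(S)\ge\frac{1-\varepsilon}{1+c}\,f(O)\qquad\text{and}\qquad div(S)\ge\frac12\,div(O).$$

*In that event, the best listed set is a $\frac{1-\varepsilon}2$-approximation for problem 1. It is a $\frac12$-approximation if $c\le1-2\varepsilon$.*

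The algorithm does not need to know $c$. The proof uses three lemmas. In them we assume that $\mu>0$ and fix a packing $Q$ of $G$ with $|Q\cap V_i|=\ell_i$ for all $i$. Its indicator vector $\mathbf 1_Q$ lies in $P$.

### 3.3 Analysis

**Lemma 1.** *Rounding $x\in P$ gives an independent set $T$ with $\Pr[v\in T\mid T_v]=x_v$ for every $v$. For every $A\subseteq V$, the variable $|T\cap A|$ has mean $x(A)$ and variance at most $2x(A)$.*

*Proof.* Two adjacent vertices cannot each be drawn before the other, so $T$ is independent. Condition on the sequence of tickets drawn before the first ticket of $B_v$. This sequence determines $T_v$, and the first ticket of $B_v$ is $v$ with probability $x_v$. This gives the conditional probability and the mean.

The indicators of adjacent vertices have nonpositive covariance. Let $u,v$ be distinct and nonadjacent, and put $\omega_{uv}=x(N[u]\cap N[v])\le1$. For both to lie in $T$, the first ticket of $B_u\cup B_v$ must be $u$ or $v$. This union has weight $2-\omega_{uv}$. If its first ticket is $u$, then no ticket of $B_v$ has been drawn, so $v$ joins $T$ with probability $x_v$. By symmetry,

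$$\Pr[u,v\in T]=\frac{2x_ux_v}{2-\omega_{uv}}\le x_ux_v(1+\omega_{uv}).$$

The covariance is therefore at most $x_ux_v\omega_{uv}$. For every $u$,

$$\sum_{v\in V} x_v\,x(N[u]\cap N[v])=\sum_{w\in N[u]}x_w\,x(N[w])\le1 .$$

So the covariances over ordered pairs in $A$ sum to at most $x(A)$. The individual variances also sum to at most $x(A)$. □

**Lemma 2.** *Let $\Gamma=g(Q)/(1+c)$. There is $\theta\in\{0,\mu,\dots,n\mu\}$ with $\theta\ge(1-2\delta)\Gamma-3\mu$ such that the set returned by* SAMPLE$(\theta)$ *satisfies $\Pr[g(T)\ge\theta]\ge2\delta$.*

*Proof.* Take $\theta=\mu\max\{0,\lfloor(1-2\delta)\Gamma/\mu\rfloor-2\}$. It satisfies the lower bound, and it is at most $g(Q)\le n\mu$. If $\theta=0$ there is nothing more to prove. Otherwise

$$\theta+2\mu\le(1-2\delta)\Gamma.\tag{2}$$

We begin with the standard regret calculation. Let $\Phi(z)=\max_{y\in P}(z\cdot y-\frac12\|y\|^2)$. The maximum is attained at the projection $x$ of $z$ onto $P$, and for all $y\in P$,

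$$z\cdot y-\tfrac12\|y\|^2\le\Phi(z)-\tfrac12\|y-x\|^2.$$

Adding $b\cdot y$ and maximizing over $y$ gives $\Phi(z+b)\le\Phi(z)+b\cdot x+\frac12\|b\|^2$. Apply this in each round with $b=a^s/(n\mu)$. Here $\|b\|^2\le1/n$, because $0\le a^s_v\le\mu$. Since $\Phi(0)\le0$ and $\mathbf 1_Q\in P$,

$$\frac{1}{n\mu}\sum_s a^s(Q)-\frac n2\ \le\ \Phi\Big(\frac1{n\mu}\sum_s a^s\Big)\ \le\ \frac1{n\mu}\sum_s a^s\cdot x^s+\frac n2 .$$

Write $a,x,T$ for the objects of the uniformly chosen round. The last display implies $\mathbb E\,a(Q)\le\mathbb E[a\cdot x]+\mu$.

Each $a_v$ is a function of $T_v$, so Lemma 1, applied conditionally on $x$, gives $\mathbb E[a\cdot x]=\mathbb E\,a(T)$. List $T$ in drawing order. The sum $a(T)$ telescopes to the $g$-value of the first prefix whose value reaches $\theta$, or to $g(T)$ if no prefix does. Thus $a(T)\le\theta+\mu$, and

$$\mathbb E\,a(Q)\le\theta+2\mu.\tag{3}$$

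Now consider an outcome with $g(T)<\theta$. Then $a_v=g(v\mid T_v)$ for all $v$, and $a(T)=g(T)$. Since $T_v\subseteq T$, submodularity gives

$$g(Q\cup T)\le a(T)+a(Q\setminus T)=a(Q)+a(T\setminus Q).$$

If we add the points of $T\setminus Q$ to $Q$ one at a time, each point $v$ gains at least $(1-c)f(v\mid\emptyset)\ge(1-c)a_v$. Hence

$$g(Q\cup T)\ge g(Q)+(1-c)\,a(T\setminus Q).$$

Together with $\theta\le\Gamma$, these give $a(Q)\ge g(Q)-c\theta\ge\Gamma$. As $a$ is always nonnegative, (2) and (3) imply $\Pr[g(T)<\theta]\le1-2\delta$. □

For the thinning step, we classify points by their own group and by the group they block in $Q$. For $i,j\in[m]$, let

$$V_{ij}=V_i\cap N[Q\cap V_j],\qquad V_{i0}=V_i\setminus N[Q].$$

Since $Q$ is a packing, these classes partition $V$, and there are at most $q$ of them. The algorithm does not know them.

Put $x_{ij}=x(V_{ij})$ and $t_{ij}=|T\cap V_{ij}|$. Call $(x,T)$ *typical* if

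$$(t_{ij}-x_{ij})^2\le\delta H\,x_{ij}\qquad\text{for every class.}$$

If $x_{ij}=0$, then $t_{ij}=0$. Otherwise, by Lemma 1 and Chebyshev's inequality, the class violates this condition with probability at most $2/(\delta H)=\delta/q$. So the output of SAMPLE is typical with probability at least $1-\delta$.

**Lemma 3.** *Fix a typical pair $(x,T)$, and obtain $U$ by deleting each point of $T$ independently with probability $\delta$. With probability at least $\rho/2$, both of the following hold:*

$$|N[U]\cap Q\cap V_j|\le|U\cap V_j|\le\ell_j\quad\text{for all } j\in[m],\tag{4}$$

$$g(U)\ge(1-6\delta)\,g(T)-6q^2H\mu.\tag{5}$$

*Proof.* We construct integer class counts $b_{ij}$ that imply (4), and then bound the probability that $U$ has exactly these counts. Typicality, the AM–GM inequality and $\delta\le\frac18$ give

$$|t_{ij}-x_{ij}|\le\delta x_{ij}+H\qquad\text{and hence}\qquad x_{ij}\le\tfrac32(t_{ij}+H).\tag{6}$$

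*The target counts.* On the nodes $\{0,\dots,m\}$, send flow $x_{ij}$ along the arc $(i,j)$ for each class, allowing loops. Node $j\in[m]$ sends $\ell_j$ units and receives $x(N[Q\cap V_j])\le\ell_j$ units. Supply the difference on an arc $(0,j)$. Flow is now conserved at every node of $[m]$, and therefore also at $0$.

Decompose this circulation into at most $q$ weighted simple cycles. Replace each cycle weight $\gamma$ by $\max\{0,\lfloor(1-\delta)\gamma-H\rfloor\}$. The result is an integer circulation $b$ that satisfies, for every class,

$$(1-\delta)x_{ij}-2qH\ \le\ b_{ij}\ \le\ \max\{0,(1-\delta)x_{ij}-H\}.\tag{7}$$

By (6), $0\le b_{ij}\le\min\{t_{ij},x_{ij}\}$.

Let $\mathcal E$ be the event that $|U\cap V_{ij}|=b_{ij}$ for every class. On $\mathcal E$, the count $|U\cap V_j|$ is the outflow of $b$ at $j$, which is at most $\ell_j$. Each point of $U$ blocks at most one point of $Q$. So $|N[U]\cap Q\cap V_j|$ is at most the inflow of $b$ at $j$, which equals the outflow. Thus $\mathcal E$ implies (4).

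*The probability of $\mathcal E$.* For integers $t\ge1$ and $0\le b\le t$, and for $0<p<1$,

$$\Pr[\mathrm{Bin}(t,p)=b]\ge\frac1{t+1}\exp\Big(-\frac{(b-pt)^2}{p(1-p)t}\Big).\tag{8}$$

Indeed, $b$ is a mode of $\mathrm{Bin}(t,b/t)$, so it has probability at least $1/(t+1)$ there. Changing the parameter to $p$ multiplies this probability by $e^{-t\,\mathrm{KL}(b/t\,\|\,p)}$, where KL is the binary relative entropy. Finally, $\ln y\le y-1$ gives $\mathrm{KL}(\sigma\|p)\le(\sigma-p)^2/(p(1-p))$.

For a class with $t_{ij}\ge1$, typicality, (6) and (7) give

$$\big(b_{ij}-(1-\delta)t_{ij}\big)^2\le\big(2qH+|t_{ij}-x_{ij}|\big)^2\le8q^2H^2+3\delta H(t_{ij}+H)\le9q^2H^2\,t_{ij}.$$

By (8) with $p=1-\delta$, the class has the required count with probability at least $(n+1)^{-1}e^{-18q^2H^2/\delta}$. A class with $t_{ij}=0$ always has the required count. The classes are thinned independently, so $\Pr[\mathcal E]\ge\rho$.

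*The utility.* Fix an order of $T$, and let $w_v\in[0,\mu]$ be the marginal $g$-value of $v$ over its predecessors. Then $w(T)=g(T)$, and $g(U)\ge w(U)$ by submodularity. By (6) and (7),

$$t_{ij}-b_{ij}\le2\delta x_{ij}+H+2qH\le3\delta t_{ij}+3qH.$$

Given $\mathcal E$, the set $U\cap V_{ij}$ is a uniformly random $b_{ij}$-subset of $T\cap V_{ij}$. Each point of $T\cap V_{ij}$ is therefore deleted with probability at most $3\delta+3qH/t_{ij}$, and

$$\mathbb E[w(T\setminus U)\mid\mathcal E]\le3\delta\,g(T)+3q^2H\mu.$$

By Markov's inequality, (5) holds with probability at least $\frac12$ given $\mathcal E$. □

*Proof of Theorem 2.* Every listed set is fair by construction. There are at most $n^{r+2}(n+1)\lceil4n/(\delta\rho)\rceil$ trials, each taking time $n^{O(m)}$. Since $r=O(m^6/\varepsilon^3)$ and $q^3H^2/\delta=O(m^{10}/\varepsilon^5)$, the time bound follows. The case $k\le r$ is immediate, so assume $k>r$.

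Fix a fair set $O$ and consider the iteration with $D=div(O)$. Then $O$ is a packing of $G_D$. Every set listed in this iteration is independent in $G_D$, so it has diversity at least $D/2$.

Let $R$ consist of the first $r$ points chosen greedily from $O$ by largest marginal value. For $o\in O\setminus R$, the value $f(o\mid R)$ is at most each of the $r$ greedy gains. Thus $f(o\mid R)\le f(R)/r=\mu$. If $f(R)=0$, it follows that $f(O)=0$. In that case the direct call to COMPLETE lists a suitable set, by Theorem 1.

Otherwise $Q=O\setminus R$ lies in $V$ and is a packing of $G$ with counts $\ell_i$. So the algorithm considers $R$ and the lemmas apply. Take $\theta$ from Lemma 2. In one trial, with probability at least $2\delta-\delta=\delta$, the sample is typical and has $g(T)\ge\theta$. By Lemma 3, with probability at least $\delta\rho/2$ the trial also satisfies (4) and (5).

In such a trial, (4) shows that the remaining quotas $\ell_j-|U\cap V_j|$ are nonnegative. It also shows that the packing $Q\setminus N[U]$ of $G-N[U]$ has at least that many points in each group. By Theorem 1, completion succeeds. The listed set $S=R\cup U\cup C$ satisfies

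$$\begin{aligned}
f(S)&\ge f(R)+g(U)\\
&\ge f(R)+(1-6\delta)\big((1-2\delta)\Gamma-3\mu\big)-6q^2H\mu\\
&\ge f(R)+(1-8\delta)\Gamma-7q^2H\mu\\
&=(1-\delta)f(R)+\frac{1-8\delta}{1+c}\big(f(O)-f(R)\big)\\
&\ge\frac{1-\varepsilon}{1+c}\,f(O).
\end{aligned}$$

The probability that no trial for this choice of $(D,R,\theta)$ succeeds is at most $e^{-2n}$. A union bound over the at most $2^n$ fair sets gives the stated probability. The claims about problem 1 follow by taking $O$ to be optimal. □

The exponents above are large, and the algorithm is meant to determine the approximation threshold rather than to be run. For general $f$, we do not know whether the $\varepsilon$ can be removed.

## 4 Hardness for an unbounded number of groups

We now show that the guarantee of Theorem 2 cannot be obtained in time polynomial in both $n$ and $m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We use the following extension of Feige's theorem [9].

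**Proposition 1** (Ezra et al. [7, Proposition 3.2])**.** *Fix $M>1$ and $0<\xi<1/e$. Given an integer $\kappa$ and a family $\mathcal A$ of subsets of a set $\Omega$, each of size $|\Omega|/\kappa$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\kappa$ sets cover $\Omega$.*
- *No: for every $\beta\le M$, any $\beta\kappa$ sets cover at most a $1-e^{-\beta}+\xi$ fraction of $\Omega$.*

**Theorem 3.** *If $m$ is part of the input, then for every fixed $\varepsilon>0$ it is NP-hard to approximate problem 1 within $\frac13+\varepsilon$, even when $f$ is an explicitly given coverage function and $\lambda=1$.*

*Proof.* We amplify the coverage gap by a recursive composition, in the spirit of Halperin and Krauthgamer [11]. We then encode paths as perfect matchings, as suggested by [4].

Assume $\varepsilon<1$. Apply Proposition 1 with $M=\lceil2/\varepsilon\rceil$ and $\xi=e^{-M}/2$. In the No case, any collection of at most $M\kappa$ sets covers at most a $1-\xi$ fraction of $\Omega$.

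*Paths.* We define acyclic multigraphs $F_h$, each with a source and a sink, whose arcs are labeled by subsets of $\Omega^h$. The graph $F_0$ is a single arc labeled by the one-point set $\Omega^0$. To build $F_h$, take nodes $p_0,\dots,p_\kappa$, with source $p_0$ and sink $p_\kappa$. For each $i\in[\kappa]$ and $A\in\mathcal A$, insert a copy of $F_{h-1}$ from $p_{i-1}$ to $p_i$, and replace each of its labels $\Lambda$ by $A\times\Lambda$. Below, a path means a source–sink path, and it covers the union of its labels.

In the Yes case, induction gives a path that covers $\Omega^h$. In the No case, we claim that any $t\ge1$ paths, with repetition allowed, cover a fraction of $\Omega^h$ that is at most

$$t/M+(1-\xi)^h.\tag{9}$$

This is trivial if $h=0$ or $t\ge M$. Otherwise, the paths make $t\kappa$ traversals of copies of $F_{h-1}$. For $\omega\in\Omega$, let $t_\omega$ count the traversals whose set $A$ contains $\omega$. The average of $t_\omega$ is $t$, and $t_\omega>0$ for at most a $1-\xi$ fraction of $\Omega$.

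If $t_\omega=0$, nothing in $\{\omega\}\times\Omega^{h-1}$ is covered. Otherwise, by induction, the covered fraction of this set is at most $t_\omega/M+(1-\xi)^{h-1}$. Averaging over $\omega$ proves (9).

Fix a constant $h$ with $(1-\xi)^h\le\varepsilon/2$. Then $F_h$ and its labels have polynomial size. In the No case, every path covers at most an $\varepsilon$ fraction of $\Omega^h$.

*The instance.* Call every node of $F_h$ other than the source a *site*. For each node $y$ other than the sink, create a group with quota 1. It contains one point for each arc $(y,y')$, placed at site $y'$. Unless $y$ is the source, it also contains an *idle* point placed at site $y$.

Deciding whether $\kappa$ sets cover $\Omega$ is in NP. Since Independent Set is NP-complete [10, 13], we can construct a graph $K$ and an integer $s\le|V(K)|$ such that $K$ has an independent set of size $s$ exactly when such a cover exists. Add $V(K)$ as one more group, with quota $s$.

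Distinct points at the same site have distance $\varepsilon$, adjacent vertices of $K$ have distance 1, and all other pairs have distance 2. This is a metric, because a triangle with two sides shorter than 2 lies within one site or within $K$. Let $f(S)$ be the fraction of $\Omega^h$ covered by the labels of the arcs chosen in $S$.

*The gap.* In the Yes case, choose the arcs of a covering path, the idle points of all nodes off that path, and an independent set of size $s$ in $K$. This set is fair and has value $1+2=3$.

In the No case, let $S$ be fair. If two of its points share a site, its value is at most $1+\varepsilon$. Otherwise each site is used exactly once, because there are as many sites as node groups. An internal node then has a chosen incoming arc exactly when it is not idle, that is, when it has a chosen outgoing arc. Since $F_h$ is acyclic, the chosen arcs form a single path, so $f(S)\le\varepsilon$. Also $S$ contains two adjacent vertices of $K$, so $div(S)\le1$.

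The optimum is thus 3 in the Yes case and at most $1+\varepsilon$ in the No case. A $(\frac13+\varepsilon)$-approximation would distinguish them. □
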